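# TS–Neyman with Any Number of Strata: Sharp Limits for Allocation and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are expensive, a model's average loss is often estimated by stratified sampling, with the allocation learned from the labels themselves. Morikawa, Pervin and Kim (2026) introduced a Thompson-sampling rule for this task, TS–Neyman, and proved that its sampling proportions converge to the Neyman proportions when the number $H$ of strata is fixed. We determine the limiting allocation of the same rule for every $H=o(t)$, where $t$ is the budget, and for arbitrary stratum sizes. The rule learns the Neyman proportions when $H\log H=o(t)$. This threshold is sharp: below it, strata of comparable weight receive equal allocation. Under bounded kurtosis, with variances in a fixed range, the worst-case expected variance proxy is $1+(1+o(1))(H-1)\log t/t$ times the oracle's. For a fixed population with finite fourth moments the logarithm disappears, and we find the exact coefficient of $1/t$. Part of it comes from a deterministic shift of order $\sqrt t$ in the sample counts, which solves a multinomial probit equation.

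## 1 Introduction

Evaluating a machine-learning system often means estimating a mean loss over a large pool while paying for each label. The pool can usually be divided in advance by class, domain, subgroup or confidence score. Crossing a few such attributes produces many strata of very different sizes, and the evaluator must divide the budget among them.

Neyman (1934) showed that the best sample size in a stratum is proportional to its size times its standard deviation. Since the standard deviations are unknown, they must be estimated as sampling proceeds. The TS–Neyman rule of Morikawa, Pervin and Kim (2026), henceforth MPK, draws a variance for each stratum from a working posterior. It then labels a unit from the stratum where, according to those draws, one more label would help most.

The main theorem of MPK (their Theorem 4.2) says that, for one fixed population, the sampling proportions converge almost surely to the Neyman proportions. It gives no rate and does not say how many strata a budget can support. We settle both questions for the unmodified rule. The answers depend on the posterior draws, whose effect is invisible in the first-order limit.

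**Related work.** Adaptive stratified sampling has been analyzed asymptotically by Étoré and Jourdain (2010), and through regret bounds by Carpentier, Munos and Antos (2015) and Zhao (2023). The closest quantitative result known to us is that of Aznag, Cummings and Elmachtoub (2025). For Gaussian or exponential observations, their bound on the relative excess variance of Variance-UCB has leading term $43H\log t/t$. Section 3.2 compares these results with ours.

**Contributions.**

- **Allocation.** For every $H=o(t)$ we give a deterministic equivalent of the TS–Neyman allocation under a uniform second-moment condition. It passes from equal allocation to Neyman allocation at budgets of order $H\log H$.
- **Worst-case efficiency.** Under bounded kurtosis, the worst-case relative excess variance is asymptotic to $(H-1)\log t/t$, for fixed or growing $H$. No lower bound on the Neyman proportions is needed.
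- **Second-order theory.** For a fixed population we prove an almost-sure expansion of the counts up to $o(\sqrt t)$, which holds exactly when fourth moments are finite. We also obtain a noncentered central limit theorem and the exact $1/t$ term of the expected relative efficiency.
- **Estimation.** We extend the estimator's central limit theorem to a growing number of strata.

Section 2 defines the design criterion, and Section 3 describes the rule and earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Basic Setup

A *population* has $H\ge2$ strata with known sizes $N_h$ and total size $N$. Stratum $h$ supplies iid observations $Y_{h1},Y_{h2},\dots$ with mean $\mu_h$ and variance $\sigma_h^2\in(0,\infty)$, independently of the other strata. Its kurtosis is $\kappa_h=\mathbb E(Y_{h1}-\mu_h)^4/\sigma_h^4\le\infty$. Put
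$$
w_h=N_h\sigma_h,\qquad W=\sum_h w_h,\qquad p_h=w_h/W .
$$
Let $n_h(t)$ be the number of observations from stratum $h$ among the first $t$, and let $\bar Y_h(t)$ be their mean. The estimator of $\mu=N^{-1}\sum_hN_h\mu_h$ is $\widehat\mu_t=N^{-1}\sum_hN_h\bar Y_h(t)$.

Following MPK, we assess an allocation by the variance proxy $V(\mathbf n)=\sum_hw_h^2/n_h$. Let $V^\star(t)$ be its minimum over positive integer allocations of $t$ units, and define
$$
\mathrm{RE}_t=\frac{V(\mathbf n(t))}{V^\star(t)},\qquad
D_t=\sum_h\frac{(n_h(t)-tp_h)^2}{n_h(t)} .
$$
Expanding the square gives $V(\mathbf n(t))=(W^2/t)(1+D_t/t)$. Cauchy–Schwarz and the allocation $\lceil(t-H)p_h\rceil$ give $W^2/t\le V^\star(t)\le W^2/(t-H)$. Hence
$$
(1-H/t)(1+D_t/t)\le \mathrm{RE}_t\le 1+D_t/t. \tag{2.1}
$$
For a fixed population, rounding each $tp_h$ up or down shows that $V^\star(t)=(W^2/t)\{1+O(t^{-2})\}$. In that case
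$$
t(\mathrm{RE}_t-1)=\{1+O(t^{-2})\}D_t+O(t^{-1}). \tag{2.2}
$$

## 3 The Algorithm

Fix a pilot size $m_0\ge2$ and prior parameters $\nu_0,s_0^2>0$. Let $s_{h,k}^2$ be the sample variance of the first $k$ observations in stratum $h$. The inverse-$\chi^2$ working posterior has degrees of freedom and scale
$$
\nu_k=\nu_0+k-1,\qquad
\tau_{h,k}^2=\frac{\nu_0s_0^2+(k-1)s_{h,k}^2}{\nu_k}.
$$

### 3.1 TS–Neyman as a repeated auction

**Algorithm 1 (MPK).** Take $m_0$ observations from each stratum and put $t_0=Hm_0$. In each round $s=t_0,t_0+1,\dots$:

1. For each $h$, with $k=n_h(s)$, draw an independent multiplier $\rho_h(s)\sim(\chi^2_{\nu_k}/\nu_k)^{1/2}$.
2. Form the posterior draw $\widetilde\sigma_h^2=\tau_{h,k}^2/\rho_h(s)^2$ and the index $\widetilde\Delta_h(s)=N_h^2\widetilde\sigma_h^2/\{k(k+1)\}$.
3. Take the next observation from the stratum with the largest index.

Ties have probability zero. Write $c_k=\sqrt{k(k+1)}$ and $R_{h,k}=\tau_{h,k}/\sigma_h$. Define the *quote* of stratum $h$ by
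$$
\Theta_h(s)=\frac{W}{\widetilde\Delta_h(s)^{1/2}}=\frac{c_k\,\rho_h(s)}{p_hR_{h,k}},\qquad k=n_h(s). \tag{3.1}
$$
The lowest quote, $\Theta(s)=\min_h\Theta_h(s)$, wins the round. Without noise, a quote would be about $n_h(s)/p_h$, the total budget at which the current count is Neyman-optimal.

A losing stratum draws again in the next round. It therefore has about $t$ chances to produce an unusually small multiplier. This is the source of the logarithms below.

### 3.2 Relation to prior work

**Guarantees for adaptive Neyman allocation.** MPK prove allocation consistency, almost-sure convergence of $\mathrm{RE}_t$ to one, and a central limit theorem, all for a fixed population. For sub-Gaussian observations, MC-UCB has a distribution-dependent additive regret bound $\widetilde O(t^{-3/2})$, which is a relative bound $\widetilde O(t^{-1/2})$ (Carpentier et al., 2015). For two groups, Zhao (2023) approaches the relative rate $1/t$ as the number of stages grows and proves a worst-case lower bound of that order.

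Compared with the $43H\log t/t$ bound of Aznag et al. (2025), Theorem 4.4 has coefficient $H-1$, needs only fourth moments, and is uniform over $H\log H=o(t)$. It does require variances in a fixed range, which their Gaussian bound does not. Theorem 4.5 has no such restriction and removes the logarithm. The Neyman regret of Dai, Gradu and Harshaw (2023) concerns inverse-probability estimators and is a different criterion.

**Dynamics of randomized rules.** Hu, Zhang and He (2009) construct response-adaptive designs whose allocation fluctuates only as much as the estimated target. TS–Neyman shares this property, but its limit law has a shifted center. Fan and Glynn (2022) and Han (2026) describe sample counts for reward-maximizing Thompson sampling. Bayati et al. (2020) study over-exploration with many arms. In our problem every stratum remains in competition throughout.

**Borrowed techniques.** We bound a count at its last win, as in Carpentier et al. (2015). Lemma A.3 adapts the geometric waiting-time idea of Agrawal and Goyal (2012). Inversion of choice probabilities is standard in discrete choice (Hotz and Miller, 1993). The proof of Theorem 4.5(a) follows the ODE method of Kushner and Clark (1978). Corollary 4.6(a) uses the classical independence argument for Gaussian sequential sampling; see Robbins, Simons and Starr (1967).

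## 4 Theoretical Properties

Except in Theorem 4.5, the population may change with the budget $t$. All limits are taken as $t\to\infty$, with $m_0,\nu_0,s_0^2$ fixed.

**Assumption 4.1.** Every stratum law belongs to a fixed class $\mathcal C$ such that:

1. the variances lie in a compact subinterval of $(0,\infty)$;
2. the variables $(Y-\mathbb EY)^2/\operatorname{Var}Y$ are uniformly integrable over $\mathcal C$.

The sizes $N_h$ are unrestricted. Every fixed population covered by MPK satisfies this assumption.

Let
$$
\psi(r)=\frac{r^2-1}{2}-\log r,\qquad r>0.
$$
For $x>0$, let $G_t(x)$ be the unique solution $g>x$ of
$$
g\,\psi(x/g)=\log t. \tag{4.1}
$$
The function $G_t$ increases continuously from $0$ to $\infty$. So there is a unique $\bar\theta_t$ with $\sum_hG_t(\bar\theta_tp_h)=t$. Set
$$
\bar n_h(t)=G_t(\bar\theta_tp_h).
$$
Our main theorem identifies these numbers as the allocation that TS–Neyman learns.

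**Theorem 4.2 (Allocation for any number of strata).** *Under Assumption 4.1, if $H=o(t)$, then*
$$
\frac1t\,\mathbb E\sum_{h=1}^H|n_h(t)-\bar n_h(t)|\longrightarrow0 .
$$

The proof has two steps. First, at a level $\theta$ with $\sum_hG_t(\theta p_h)\le(1-\delta)t$, a positive fraction of the rounds have every quote above $\theta$. Second, a stratum is unlikely to pass through that many such rounds before its count approaches $G_t(\theta p_h)$. The resulting lower bounds account for almost the whole budget.

The next result locates the boundary of Neyman consistency.

**Corollary 4.3 (The threshold $H\log H$).** *Let Assumption 4.1 hold and let $H=o(t)$.*

*(a) If $H\log H=o(t)$, then $\mathbb E\sum_h|n_h(t)/t-p_h|\to0$ and $\mathrm{RE}_t\to1$ in probability.*

*(b) If $t=o(H\log H)$ and $\max_hp_h/\min_hp_h$ is bounded, then $\mathbb E\sum_h|n_h(t)/t-1/H|\to0$.*

*(c) Suppose $t=O(H\log H)$, $\max_hp_h/\min_hp_h$ is bounded, and $\liminf\sum_h|p_h-1/H|>0$. Then there is $c>0$ such that, with probability tending to one, $\sum_h|n_h(t)/t-p_h|>c$ and $\mathrm{RE}_t>1+c$.*

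Thus the rule can fail even when every stratum receives a diverging number of labels and the working model is correct. Above the threshold, its worst-case loss can be found exactly.

**Theorem 4.4 (Sharp worst-case efficiency).** *Let $\mathcal C$ satisfy Assumption 4.1 and have bounded kurtosis. If $H=H_t\ge2$ and $H\log H=o(t)$, then*
$$
\sup\mathbb E[\mathrm{RE}_t]=1+(1+o(1))\frac{(H-1)\log t}{t},
$$
*where the supremum is over all populations with $H$ strata and laws in $\mathcal C$.*

For the upper bound, we compare all counts with the largest winning quote. Each stratum contributes at most $(1+o(1))\log t$ to $\mathbb ED_t$. A separate balancing argument removes the contribution of the largest stratum. For the lower bound, we take one large stratum and $H-1$ strata whose Neyman counts are large multiples of $\log t$.

We now fix the population. Let $\xi_h\sim\mathcal N(0,1/(2p_h))$ be independent, and define
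$$
P_h(u)=\mathbb P\Big(u_h+\xi_h=\min_j(u_j+\xi_j)\Big).
$$
Lemma A.8 shows that there is a unique $u^\star\in\mathbb R^H$ with
$$
\sum_hp_hu_h^\star=0,\qquad P_h(u^\star)=p_h\quad\text{for all }h. \tag{4.2}
$$
Let $\widehat p_h(t)=N_h\tau_{h,n_h(t)}/\sum_jN_j\tau_{j,n_j(t)}$ be the current plug-in target.

**Theorem 4.5 (Second-order behavior).** *Fix a population with all $\kappa_h<\infty$.*

*(a) Almost surely, for every $h$,*
$$
n_h(t)=t\,\widehat p_h(t)+\sqrt t\,p_hu_h^\star+o(\sqrt t).
$$

*(b) For independent $\gamma_h\sim\mathcal N(0,(\kappa_h-1)/(4p_h))$, jointly in $h$,*
$$
\sqrt t\Big(\frac{n_h(t)}t-p_h\Big)\rightsquigarrow p_h\Big(u_h^\star+\gamma_h-\sum_jp_j\gamma_j\Big).
$$

*(c) The expected relative efficiency satisfies*
$$
t\big(\mathbb E[\mathrm{RE}_t]-1\big)\longrightarrow
\frac14\sum_h(1-p_h)(\kappa_h-1)+\sum_hp_h(u_h^\star)^2 .
$$

*If instead $\kappa_h=\infty$ for some $h$, the expansion in (a) fails almost surely for that stratum.*

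To keep its share, stratum $h$ must win with probability about $p_h$. The counts move away from the plug-in target until the noisy comparison produces these probabilities, which is equation (4.2). The first term in (c) is due to estimating the variances, and the second to drawing from their posteriors.

Our last result concerns the estimator itself.

**Corollary 4.6 (Estimation with many strata).** *Under Assumption 4.1,*
$$
\frac{N\sqrt t}{W}(\widehat\mu_t-\mu)\rightsquigarrow\mathcal N(0,1)
$$
*in each of the following cases:*

*(a) all strata are Gaussian and $H\log H=o(t)$;*

*(b) the kurtoses are bounded and $H\log t=o(\sqrt t)$.*

*For Gaussian strata, $\mathbb E(\widehat\mu_t-\mu)^2=N^{-2}\mathbb EV(\mathbf n(t))$ for every $t\ge t_0$. In that case Theorems 4.4 and 4.5(c) describe the true mean squared error.*

## 5 Worked Examples

The numbers in this section are values of the limit formulas, not simulation results.

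**Two strata.** Equation (4.2) gives $u_2^\star-u_1^\star=\Phi^{-1}(p_1)/\sqrt{2p_1p_2}$, where $\Phi$ is the standard normal distribution function. For Gaussian strata, therefore,
$$
\mathbb E[\mathrm{RE}_t]=1+\frac{1+\Phi^{-1}(p_1)^2}{2t}+o(t^{-1}).
$$
The coefficient of $1/t$ is $0.50$, $1.32$ and $3.21$ at $p_1=0.5$, $0.1$ and $0.01$. In the last two cases, posterior randomization causes most of the loss.

**Many strata.** Suppose half the strata have four times the Neyman weight of the others, and $H=o(t)$. The oracle gives the heavier half $80\%$ of the labels. TS–Neyman gives it $80\%$ in the limit when $t/(H\log H)\to\infty$, but only $50\%$ when $t/(H\log H)\to0$.

## 6 Limitations and broader impact

Like the theory of MPK, our results assume iid sampling within strata and immediate feedback. They do not cover sampling without replacement. The uniform results keep the variances within a bounded factor of the prior scale. The lower bounds concern TS–Neyman and do not apply to all adaptive rules. For non-Gaussian data, the efficiency results concern the variance proxy, and we do not claim that the growth condition in Corollary 4.6(b) is sharp.

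For practice, the results suggest keeping $H\log t$ small relative to the budget. Posterior sampling gives extra labels to light strata. This may help subgroup reporting, but it lowers the precision of the overall mean.

## Appendix A Proofs

Assumption 4.1 holds throughout. Constants $c,C>0$ depend only on $\mathcal C,m_0,\nu_0,s_0^2$, with further dependence shown by subscripts. Counts $k$ range over integers at least $m_0$. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

Generate the entire observation array $\mathbf Y$ in advance. Given $\mathbf Y$ and all earlier rounds, the multipliers in each round have the independent laws specified in Algorithm 1. Put
$$
X_{hi}=\frac{Y_{hi}-\mu_h}{\sigma_h},\qquad S_{h,k}=\sum_{i\le k}(X_{hi}^2-1),\qquad
\theta_s=\max_{t_0\le s'<s}\Theta(s').
$$
The conditions $H\log H=o(t)$ and $H\log t=o(t)$ are equivalent, since $H\log t=H\log H+H\log(t/H)$.

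### A.1 Tail bounds

**Lemma A.1.** *Let $\nu\ge1$ and $\rho=(\chi_\nu^2/\nu)^{1/2}$. Then $\mathbb P(\rho\le r)\le e^{-\nu\psi(r)}$ for $r\le1$, and $\mathbb P(\rho\ge r)\le e^{-\nu\psi(r)}$ for $r\ge1$. For every $r>0$,*
$$
\mathbb P(\rho\le r)\ge c\nu^{-1/2}e^{-\nu\psi(r\wedge1)}.
$$
*Also $\psi(1-x)\ge x^2$ for $0\le x<1$, and $\psi(1+x)\ge\max\{x^2/2,\ x^2-x^3/3\}$ for $x\ge0$.*

*Proof.* The upper bounds are Chernoff bounds. A gamma variable with shape $a$ is at most $y$ with probability at least $e^{-y}y^a/\Gamma(a+1)$. Taking $a=\nu/2$ and $y=a(r\wedge1)^2$, Stirling's formula gives the lower bound. The inequalities for $\psi$ follow from Taylor bounds for the logarithm. ∎

**Lemma A.2.** *Write $R_k=R_{h,k}$. The following hold uniformly over $\mathcal C$.*

*(a) We have $R_k^2\ge c/k$ and $\mathbb E\sup_kR_k^{-8}\le C$. The function $\omega(x)=\sup_{\mathcal C}\sup_{k\ge x}\mathbb E|R_k^2-1|$ is bounded and tends to zero. Also $\sup_{l\ge k}|R_l-1|\to0$ in probability.*

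*(b) Under bounded kurtosis, $\mathbb E\sup_{l\ge k}(R_l^2-1)^2\le C/k$. For a fixed law, the variables $k\sup_{l\ge k}(R_l^2-1)^2$ are uniformly integrable.*

*(c) Under bounded kurtosis, $L_h=\max_{k\le t}\sqrt k\,(R_k^{-1}-1)_+$ satisfies $\mathbb EL_h^4\le C\log t$.*

*Proof.* The ratio $v_k=s_{h,k}^2/\sigma_h^2$ is the U-statistic with kernel $\varphi=(X_{h1}-X_{h2})^2/2$. The definition of $R_k$ gives
$$
R_k^2\ge \max\{c/k,\,cv_k\},\quad
|R_k^2-1|\le |v_k-1|+C/k,\quad
(1-R_k^2)_+\le(1-v_k)_++C/k .
$$
A U-statistic $\bar\phi_k$ with an integrable kernel $\phi$ of order two is a reverse martingale. It is also an average of means of $\lfloor k/2\rfloor$ iid copies of $\phi$ (Hoeffding, 1963, Section 5). Thus Doob's inequalities apply, and Jensen's inequality bounds its convex moments by those of such a mean. For $\phi\ge0$, the bound $\mathbb Ee^{-\lambda(\phi-\mathbb E\phi)}\le e^{\lambda^2\mathbb E\phi^2/2}$, $\lambda\ge0$, yields
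$$
\mathbb P\Big(\inf_{l\ge k}\bar\phi_l\le\mathbb E\phi-x\Big)
\le\exp\Big\{-\frac{\lfloor k/2\rfloor x^2}{2\mathbb E\phi^2}\Big\}. \tag{A.1}
$$

(a) Uniform integrability and truncation give $\mathbb E|v_k-1|\to0$ uniformly. This proves the claim about $\omega$ and, by Doob's inequality, the convergence in probability.

Choose $b$ with $\mathbb E(\varphi\wedge b)\ge3/4$ throughout $\mathcal C$. Then (A.1) gives $\mathbb P(\inf_{l\ge k}v_l\le1/2)\le e^{-ck}$. For large $y$, the event $R_l<1/y$ forces both $l\ge cy^2$ and $v_l\le1/2$. Hence $\mathbb P(\sup_lR_l^{-1}>y)\le Ce^{-cy^2}$.

(b) The moment bound is Doob's $L^2$ inequality. For uniform integrability, split $\varphi=\varphi\wedge b+(\varphi-b)_+$ and consider $\sqrt k\sup_{l\ge k}|\bar\phi_l-\mathbb E\phi|$ for each part. For the first part it is bounded in $L^4$. For the second its squared $L^2$ norm is at most $C\mathbb E(\varphi-b)_+^2$, which vanishes as $b\to\infty$.

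(c) Applying (A.1) to $\varphi$ gives $\mathbb E\sup_{l\ge k}(1-R_l^2)_+^8\le C/k^4$. Since $(R^{-1}-1)_+\le(1-R^2)_+/R$, part (a) and Cauchy–Schwarz give $\mathbb E\sup_{l\ge k}(R_l^{-1}-1)_+^4\le C/k^2$. Sum over dyadic blocks. ∎

### A.2 Comparing counts with winning quotes

For a level $\theta>0$, define
$$
\pi_{h,k}(\theta)=\mathbb P\Big(\sqrt{\chi^2_{\nu_k}/\nu_k}\le \theta p_hR_{h,k}/c_k\ \Big|\ \mathbf Y\Big),
$$
where the chi-square variable is independent of $\mathbf Y$. Let $Q_{h,k}(\theta)$ count all rounds with $n_h(s)=k$ and $\Theta(s)>\theta$.

**Lemma A.3 (Waiting times).** *For every integer $l\ge1$,*
$$
\mathbb P(Q_{h,k}(\theta)\ge l\mid\mathbf Y)\le\{1-\pi_{h,k}(\theta)\}^l .
$$

*Proof.* In each round, reveal the multiplier of $h$ last. Call a round an opportunity if $n_h(s)=k$ and all other quotes exceed $\theta$. At an opportunity, $h$ quotes at most $\theta$ with conditional probability $\pi_{h,k}(\theta)$. It then wins and never has count $k$ again. The event $Q_{h,k}(\theta)\ge l$ requires the first $l$ opportunities to occur and all to fail. ∎

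Let $T_{h,k}$ be the supremum of $\Theta(s)$ over rounds with $n_h(s)=k$, or zero if there are none. Put $\rho^*_{h,k}=p_hR_{h,k}T_{h,k}/c_k$. The case $l=1$ shows that, given $\mathbf Y$, the variable $\rho^*_{h,k}$ is stochastically no larger than a single draw of $(\chi^2_{\nu_k}/\nu_k)^{1/2}$.

Define
$$
\bar\rho_h=\sup_k\rho^*_{h,k},\qquad \Gamma_h=2\bar\rho_h\sup_kR_{h,k}^{-1},\qquad
\zeta_h=\max_{t_0\le s<t}\sqrt{\nu_{n_h(s)}}\,(1-\rho_h(s))_+ .
$$
Union bounds and Lemmas A.1–A.2 give
$$
\mathbb E[\bar\rho_h^4\mid\mathbf Y]\le C,\qquad \mathbb E\Gamma_h^4\le C,\qquad \mathbb P(\zeta_h>x)\le te^{-x^2}.
$$

**Lemma A.4 (Two-sided comparison).** *Let $t_0<s\le t$ and $n=n_h(s)$. Then*
$$
\theta_sp_h\le\max_{k\le n}\frac{c_k\rho^*_{h,k}}{R_{h,k}}\le\Gamma_hn, \tag{A.2}
$$
*and, if $n>m_0$,*
$$
c_{n-1}\big(1-\zeta_h/\sqrt{\nu_{n-1}}\big)\le\theta_sp_hR_{h,n-1}. \tag{A.3}
$$
*Under bounded kurtosis there are variables $U_h\ge0$, not depending on $s$, such that*
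$$
\frac{(\theta_sp_h-n)_+}{\sqrt n}\le U_h,\qquad
\frac{(n-\theta_sp_h)_+}{\sqrt n}\le U_h+\frac{C|S_{h,n}|}{\sqrt n}. \tag{A.4}
$$
*Uniformly over populations and strata, $\mathbb EU_h^2\le(1+o(1))\log t$ and $\mathbb EU_h^4\le C\log^2t$.*

*Proof.* In the round attaining $\theta_s$, stratum $h$ has some count $k\le n$, so $\theta_s\le T_{h,k}$. This proves (A.2). At its last win before time $s$, stratum $h$ has count $n-1$ and quotes at most $\theta_s$. This proves (A.3).

Put $\zeta'_h=\max_{k\le t}\sqrt k\,(\rho^*_{h,k}-1)_+$. For the count $k$ just used, the inequalities $k\le n$ and $c_k\le k+1/2$ give
$$
\frac{(\theta_sp_h-n)_+}{\sqrt n}
\le\frac{(c_k\rho^*_{h,k}/R_{h,k}-k)_+}{\sqrt k}
\le\zeta'_h+\bar\rho_hL_h+\Gamma_h .
$$

For the other direction, the case $n=m_0$ contributes only a constant. Otherwise, let $\rho$ be the multiplier at the last win. Then $\theta_sp_h/n\ge\sqrt{1-1/n}\,\rho/R_{h,n-1}$, and so
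$$
(1-\theta_sp_h/n)_+\le 1/n+(1-\rho)_++(R_{h,n-1}^2-1)_+ .
$$
We have $\sqrt n(1-\rho)_+\le\zeta_h+C$. Also $\nu_{n-1}R_{h,n-1}^2\le C+n+S_{h,n}$, so the last term is at most $C(1+|S_{h,n}|)/n$. Thus (A.4) holds with
$$
U_h=\max(\zeta_h,\zeta'_h)+\bar\rho_hL_h+\Gamma_h+C .
$$

The terms after the maximum have fourth moments $O(\log t)$. By Lemma A.1 and $\nu_k\ge k-1$, the probability that $\sqrt k(\rho^*_{h,k}-1)>x$ is at most $e^{-x^2/4}$. For $k\ge t^{1/4}$ and $x\le\log t$, it is at most $e^{-(1-o(1))x^2}$. Therefore $\mathbb P(\max(\zeta_h,\zeta_h')>x)$ is at most $2te^{-x^2/4}$ for all $x$, and at most
$$
t^{1/4}e^{-x^2/4}+2te^{-(1-o(1))x^2}
$$
for $x\le\log t$. Integrating these tails proves both moment bounds. ∎

Expanding the square in the first bound of (A.4) also gives
$$
\frac{(\theta_sp_h)^2}{n_h(s)}\le2\theta_sp_h+U_h^2. \tag{A.5}
$$
When $n_h(s)\ge\theta_sp_h$, this inequality is immediate.

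### A.3 A lower bound on each count

**Proposition A.5.** *Let $H=o(t)$ and fix $\delta,\varepsilon\in(0,1)$. Let $\theta>0$ be deterministic, possibly depending on $t$. Suppose that $g_h=G_t(\theta p_h)$ satisfies $\sum_hg_h\le(1-\delta)t$. Then $\mathbb P(\theta_t>\theta)\to1$. For every deterministic sequence $h=h_t$ with $g_h\to\infty$,*
$$
\mathbb P\{n_h(t)\le(1-\varepsilon)g_h\}\to0 .
$$

*Proof.* Call a round $s<t$ *quiet* if $\Theta(s)>\theta$, and let $Q$ be the number of quiet rounds.

*Step 1: many rounds are quiet.* Call a count $k$ regular for $h$ if $k\ge g_h+1$ and $R_{h,k}\le k/g_h$. At a regular count, Lemma A.1 and (4.1) give
$$
\pi_{h,k}(\theta)\le e^{-g_h\psi(\theta p_h/g_h)}=1/t .
$$
The expected number of nonquiet rounds won at regular counts is therefore at most $H$.

Each irregular count accounts for at most one win. For $\eta>0$, Markov's inequality gives
$$
\sum_{k>(1+\eta)g_h}\mathbb P(R_{h,k}>k/g_h)
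\le C_\eta\,\omega(g_h)\sum_{k>g_h}\frac{g_h^2}{k^2}
\le2C_\eta\,g_h\omega(g_h)\le\eta g_h+C'_\eta .
$$
So the number of nonquiet rounds is at most $(1+\eta)\sum_hg_h+Z$, where $Z\ge0$ and $\mathbb EZ\le\eta t+C_\eta H$. Since $\eta$ is arbitrary and $t_0=o(t)$, it follows that $\mathbb P(Q\ge\delta t/2)\to1$. This proves the first assertion.

*Step 2: a small count allows few quiet rounds.* Write $g=g_h$ and $x=\theta p_h$. If $n_h(t)\le(1-\varepsilon)g$, then $Q\le\sum_{k\le(1-\varepsilon)g}Q_{h,k}(\theta)$. By Lemma A.3 and conditional Markov, it suffices to prove
$$
\sum_{k\le(1-\varepsilon)g}\frac{1-\pi_{h,k}(\theta)}{\pi_{h,k}(\theta)}=o_{\mathbb P}(t). \tag{A.6}
$$
By Lemma A.2(a), a fixed $k_0$ can be chosen so that, with probability as close to one as desired, $kR_{h,k}/c_k\ge1-\varepsilon/2$ for all $k\ge k_0$. On this event, for large $t$,
$$
xR_{h,k}/c_k\ge(1+\varepsilon/2)\,x/g\qquad\text{for all }k\le(1-\varepsilon)g .
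$$
For $k<k_0$, this uses $R_{h,k}^2\ge c/k$ and $g\to\infty$.

Suppose $g\le t^{\varepsilon/4}$. In the stated range, $\nu_k\le(1-\varepsilon/2)g$ for large $t$. Since $\psi(x/g)=(\log t)/g$, Lemma A.1 gives $1/\pi_{h,k}(\theta)\le C\sqrt g\,t^{1-\varepsilon/2}$. The sum in (A.6) is then $O(t^{1-\varepsilon/8})$.

Suppose $g>t^{\varepsilon/4}$. Then (4.1) gives $x/g\to1$, so $1-\pi_{h,k}(\theta)\le e^{-\nu_k\psi(1+\varepsilon/4)}$. The sum is then $O(1)$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Fix $\delta\in(0,1)$ and choose $\theta$ with $\sum_hg_h=(1-\delta)t$. Then $g_h\le\bar n_h(t)$ for every $h$.

Strata with $g_h\le\sqrt{t/H}$ contribute at most $\sqrt{tH}=o(t)$ to $\sum_hg_h$. For the remaining strata, $\mathbb P\{n_h(t)\le(1-\delta)g_h\}\to0$ uniformly, by applying Proposition A.5 to the stratum maximizing this probability. Hence
$$
\mathbb E\sum_h(\bar n_h(t)-n_h(t))_+
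\le\delta t+\mathbb E\sum_h(g_h-n_h(t))_+\le2\delta t+o(t).
$$
Both allocations sum to $t$, so their $\ell_1$ distance is twice the sum of these positive parts. Let $\delta\downarrow0$. ∎

We need two properties of $G_t$. With $g=G_t(x)$ and $r=x/g$, Lemma A.1 and implicit differentiation give
$$
(g-x)^2\le g\log t,\qquad
0<\frac{d\log g}{d\log x}=\frac{1-r^2}{\psi(r)+1-r^2}\le\frac g{g+\log t}. \tag{A.7}
$$
If $H\log t=o(t)$, the first inequality and Cauchy–Schwarz imply
$$
\sum_hG_t(\theta p_h)=\theta+o(t)\quad\text{uniformly for }0<\theta\le t. \tag{A.8}
$$

*Proof of Corollary 4.3.* (a) By (A.8), $\bar\theta_t=t-o(t)$. Since $\bar n_h(t)\ge\bar\theta_tp_h$, we get $\sum_h|\bar n_h(t)-tp_h|=o(t)$. Theorem 4.2 gives the first claim.

Next, $D_t=\sum_h\{tp_h/n_h(t)\}\{tp_h-n_h(t)\}$. By (A.2) and Cauchy–Schwarz,
$$
\frac{D_t}t\le\frac t{\theta_t}\Big(\sum_hp_h\Gamma_h^2\Big)^{1/2}
\Big(\sum_h\big(p_h-n_h(t)/t\big)_+\Big)^{1/2}.
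$$
Proposition A.5 with $\theta=t/2$ shows that the first factor is at most $2$ with probability tending to one. The second is bounded in probability, and the third tends to zero. Now use (2.1).

(b) Let $A$ bound $\max_hp_h/\min_hp_h$. By (A.7), the ratios of the $\bar n_h(t)$ are also at most $A$, so $\bar n_h(t)\le At/H$. Applying (A.7) again, for $p_h\ge p_j$,
$$
1\le\frac{\bar n_h(t)}{\bar n_j(t)}\le\Big(\frac{p_h}{p_j}\Big)^{e_t},
\qquad e_t=\frac{At}{At+H\log t}.
$$
If $t=o(H\log H)$, then $e_t\to0$. Theorem 4.2 proves (b).

(c) Now $e_t$ is bounded away from one. The numbers $y_h=\bar n_h(t)/(tp_h)$ and $Hp_h$ lie in $[1/A,A]$. The preceding display gives $|y_h-y_j|\ge A^{-2}(1-e_t)H|p_h-p_j|$. Therefore
$$
\sum_hp_h|y_h-1|\ge\frac1{2AH^2}\sum_{h,j}|y_h-y_j|
\ge\frac{1-e_t}{2A^3}\sum_h|p_h-1/H| .
$$
Combine this with Theorem 4.2, the inequality $D_t/t\ge(\sum_h|n_h(t)/t-p_h|)^2$, and (2.1). ∎

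### A.5 A good event and a balancing lemma

In this subsection and the next, the kurtoses are bounded and $H\log t=o(t)$. Fix $\eta\in(0,1/10]$, take $t$ sufficiently large, and define
$$
t_1=\lceil\eta^3t\rceil,\quad k_1=\eta^6t/H,\quad
B_h=\sup_{k\ge k_1}|R_{h,k}^2-1|,\quad B=\sum_hp_hB_h,\quad \Sigma=\sum_hU_h^2 .
$$
Lemmas A.2 and A.4 give $\mathbb EB^2\le C_\eta H/t$ and $\mathbb E\Sigma^2\le C(H\log t)^2$. Put
$$
J_h(s)=\frac{|n_h(s)-\theta_sp_h|}{\sqrt{n_h(s)}},\qquad F_s=\sum_hJ_h(s)^2,
$$
$$
\mathcal M=\Big\{\max_h\zeta_h^2\le5\log t,\quad B\le\eta^6,\quad\Sigma\le\eta^6t\Big\}.
$$

**Lemma A.6.** *On $\mathcal M$, for $t_1\le s\le t$, we have $s/2\le\theta_s\le2s$ and $D_s\le(1+2\eta)F_s$. Moreover,*
$$
\mathbb E[D_t;\mathcal M^c]\le t^{-1}+C_\eta\Big\{t\,\mathbb E[B^2;B>\eta^6]+\frac{(H\log t)^2}t\Big\}. \tag{A.9}
$$
*The right side is $o(H\log t)$, and it is $o(1)$ for a fixed population.*

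*Proof.* Expanding squares gives $F_s=(s-\theta_s)^2/s+(\theta_s/s)^2D_s$. Thus $D_s\le(s/\theta_s)^2F_s$. Also $F_s\le s+\Sigma$, since $J_h(s)^2\le n_h(s)$ when $n_h(s)\ge\theta_sp_h$, and $J_h(s)\le U_h$ otherwise.

Let $\mathcal E=\{\max_h\zeta_h^2\le5\log t\}$, so that $\mathbb P(\mathcal E^c)\le t^{-3}$. Since $k_1/\log t\to\infty$, (A.3) gives, on $\mathcal E$,
$$
n_h(s)\le k_1+1+(1+o(1))\,\theta_sp_h\sqrt{1+B_h}. \tag{A.10}
$$
Sum over $h$, using Jensen's inequality and $H(k_1+1)\le2\eta^3s$. This gives $(s/\theta_s)^2\le(1+\eta)(1+B)$. In the other direction, (A.4) gives $\theta_s-s\le\sqrt{s\Sigma}$. The assertions on $\mathcal M$ follow.

We always have $D_t\le t^2$, so $\mathcal E^c$ contributes at most $1/t$ to (A.9). On $\mathcal E\setminus\mathcal M$, either $B>\eta^6$ or $\Sigma/t>\eta^6$. Hence
$$
D_t\le2t(1+B)(1+\Sigma/t)
\le C_\eta t\big\{B^2\mathbf 1_{\{B>\eta^6\}}+(\Sigma/t)^2\big\}.
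$$
This proves (A.9). Its right side is $o(H\log t)$ by the moment bounds above. For a fixed population, $tB^2$ is uniformly integrable by Lemma A.2(b), which gives $o(1)$. ∎

**Lemma A.7 (Balancing the heavy strata).** *Let $H$ be fixed and $\eta\le1/H$. Define*
$$
\mathcal L=\{h:p_h\ge\eta^2\},\qquad q=\sum_{h\notin\mathcal L}p_h,\qquad D^*=\max_{t_1\le s\le t}D_s .
$$
*There is $M\ge0$ with $\mathbb Ee^M\le C_\eta$ such that, on $\mathcal M$, every $h\in\mathcal L$ satisfies*
$$
tp_h/6\le n_h(t)\le p_h(t+\Lambda),\qquad
\Lambda=2\sqrt{tqD^*}+C_{\eta,H}(\sqrt t+tB+M).
$$

*Proof.* The laws of $\sqrt{\nu_k}\log(\chi^2_{\nu_k}/\nu_k)$ are tight. Choose $b=b(\eta,H)$ so that, in every round, the event
$$
\max_j\sqrt{\nu_{n_j(s)}}\,|\log\rho_j(s)|>b
$$
has conditional probability at most $\eta^2/8$. Call such a round *noisy*. Let
$$
M=\max_{t_0\le s\le t}\big[\#\{\text{noisy rounds in }[s,t)\}-\eta^2(t-s)/2\big].
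$$
The exponential of the bracket has expectation at most $e^{-\eta^2(t-s)/4}$. Summing over $s$ gives $\mathbb Ee^M\le C_\eta$.

Work on $\mathcal M$, with $t_1\le s\le t$. For $j\in\mathcal L$ we have $\theta_sp_j\ge\eta^5t/2\ge\Sigma$. Thus (A.5) gives
$$
n_j(s)\ge\theta_sp_j/3\ge sp_j/6\ge k_1 .
$$
This proves the lower bound and shows that $|\log R_{j,n_j(s)}|\le B/\eta^2$.

Put $y_j(s)=n_j(s)/p_j-s$. Suppose $h\in\mathcal L$ wins a round $s\in[t_1,t)$ that is not noisy. Taking logarithms in $\Theta_h(s)\le\Theta_j(s)$ gives, for every $j\in\mathcal L$,
$$
\log\frac{n_h(s)/p_h}{n_j(s)/p_j}\le C_{\eta,H}(t^{-1/2}+B).
$$
Since $x-y\le x\log(x/y)$ and $n_h(s)/p_h\le t/\eta^2$,
$$
y_h(s)\le\min_{j\in\mathcal L}y_j(s)+C_{\eta,H}(\sqrt t+tB).
$$
We have $\sum_jp_jy_j(s)=0$ and $q\le H\eta^2\le1/2$. Cauchy–Schwarz therefore gives
$$
\min_{j\in\mathcal L}y_j(s)\le2\sum_{j\notin\mathcal L}(sp_j-n_j(s))_+\le2\sqrt{sqD_s}.
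$$
Now let $s$ be the last such round. All later wins of $h$ are noisy, so
$$
n_h(t)\le n_h(s)+1+\eta^2(t-s)/2+M .
$$
Thus $y_h(t)\le y_h(s)+(1+M)/\eta^2\le\Lambda$. If there is no such round, then $n_h(t)\le t_1+\eta^2t/2+M\le tp_h+M$, which also suffices. ∎

### A.6 Proof of Theorem 4.4

By (2.1), it is enough to show that $\sup\mathbb ED_t\sim(H-1)\log t$.

*Upper bound with $H$ in place of $H-1$.* Consider any sequence of populations. For $x\ge0$, the process
$$
\frac{S_{h,n_h(s)}^2}{n_h(s)+x}-C\sum_{i=1}^{n_h(s)}\frac1{i+x}
$$
is a supermartingale for the observed history, with nonpositive initial expectation. Indeed, each new summand of $S$ has conditional mean zero and variance at most $C$. By Jensen's inequality,
$$
\mathbb E\frac{S_{h,n_h(t)}^2}{n_h(t)+x}
\le C\Big\{1+\log\Big(1+\frac{\mathbb En_h(t)}{1+x}\Big)\Big\}. \tag{A.11}
$$
Let $d_h=\mathbb E[(n_h(t)-tp_h)^2/n_h(t)]$. Then $\mathbb En_h(t)\le2tp_h+d_h$. With $x=tp_h$, the right side of (A.11) is at most $C\log(3+d_h)$.

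On $\mathcal M$, the second bound in (A.4) is needed only when $n_h(t)>\theta_tp_h\ge tp_h/2$. Hence
$$
J_h(t)\le U_h+\frac{C|S_{h,n_h(t)}|}{\sqrt{n_h(t)+tp_h}},
$$
and consequently
$$
\mathbb E[J_h(t)^2;\mathcal M]\le(1+2\eta)\log t+C_\eta\log(3+d_h). \tag{A.12}
$$
Put $d=\mathbb ED_t/H$. Summing (A.12) and using Lemma A.6 and concavity gives
$$
d\le(1+5\eta)\log t+C_\eta\log(3+d).
$$
This implies first that $d=O(\log t)$, and then that $d\le(1+6\eta)\log t$ for large $t$. Since $\eta$ is arbitrary, the upper bound follows when $H\to\infty$.

*Upper bound for fixed $H$.* Passing to subsequences, only the case of constant $H$ remains. The population may still vary. Take $\eta\le1/H$. Now (A.12) gives $\mathbb E[J_h(t)^2;\mathcal M]\le(1+3\eta)\log t$ for every $h$.

Suppose $p_h<\eta$. On $\mathcal M$, (A.5) gives $tp_h^2/n_h(t)\le5\eta$. Cauchy–Schwarz gives $|\theta_t-t|\le\sqrt{tF_t}$. Therefore
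$$
\frac{|n_h(t)-tp_h|}{\sqrt{n_h(t)}}\le J_h(t)+\sqrt{5\eta F_t}.
$$
Such a stratum contributes at most $(1+C_H\sqrt\eta)\log t$ to $\mathbb E[D_t;\mathcal M]$.

Suppose $p_h\ge\eta$. By (A.10), $\sum_{j\notin\mathcal L}n_j(t)\le C_H\eta^2t$ on $\mathcal M$. Lemma A.7 and Cauchy–Schwarz give
$$
|n_h(t)-tp_h|\le\sum_j(n_j(t)-tp_j)_+\le\Lambda+C_H\eta\sqrt{tD_t}.
$$
Since $n_h(t)\ge\eta t/6$,
$$
\frac{(n_h(t)-tp_h)^2}{n_h(t)}\le C_H\eta D^*+C_{\eta,H}(1+tB^2+M^2/t).
$$
Doob's inequality on dyadic blocks gives $\mathbb E\max_{k\le t}S_{h,k}^2/k\le C\log t$. With (A.4) and Lemma A.6, this yields $\mathbb E[D^*;\mathcal M]\le C_H\log t$. Such a stratum therefore contributes at most $C_H\eta\log t+O(1)$.

At least one stratum has $p_h\ge1/H\ge\eta$. Adding the contributions and (A.9) gives
$$
\mathbb ED_t\le(H-1+C_H\sqrt\eta+o(1))\log t .
$$
Let $\eta\downarrow0$.

*Lower bound.* Fix $r\in(0,1)$ and $0<\delta<(1-r)/4$. Put $b=(\log t)/\psi(r)$, so that $G_t(rb)=b$. Give all strata the same law from $\mathcal C$, with sizes proportional to
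$$
\big(\lceil t/(rb)\rceil-H+1,\ 1,\dots,1\big).
$$
These are positive for large $t$. For $h\ge2$, we have $tp_h\le rb$ and $tp_h\sim rb$.

By (A.8), Proposition A.5 applies at $\theta=(1-2\delta)t$. By (A.7), $G_t(\theta p_h)\ge(1-3\delta)b$ for $h\ge2$ and large $t$. Thus $n_h(t)\ge(1-4\delta)b$ with probability tending to one, uniformly in $h\ge2$. Since $(n-x)^2/n$ increases in $n>x$,
$$
\liminf\frac{\mathbb ED_t}{(H-1)\log t}\ge\frac{(1-4\delta-r)^2}{\psi(r)} .
$$
Let $\delta\downarrow0$ and then $r\uparrow1$. The right side tends to one. ∎

### A.7 Proof of Theorem 4.5

The population is now fixed. Write $\langle u,v\rangle=\sum_hp_hu_hv_h$, with norm $\|\cdot\|$. Let $\mathcal H=\{u:\sum_hp_hu_h=0\}$ and $f_h(u)=P_h(u)/p_h-1$.

**Lemma A.8.** *Equation (4.2) has a unique solution. The map $f$ is bounded and Lipschitz. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
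$$
\langle u-u^\star,f(u)\rangle\le-c_\varepsilon\|u-u^\star\|
\quad\text{whenever }u\in\mathcal H,\ \|u-u^\star\|\ge\varepsilon .
$$

*Proof.* Each $P_h$ is a Gaussian convolution of an indicator, hence Lipschitz. The convex function
$$
\Psi(u)=\sum_hp_hu_h-\mathbb E\min_h(u_h+\xi_h)
$$
has gradient $p-P(u)$. On $\mathcal H$ it is coercive, because $\Psi(u)\ge-\min_hu_h$.

It is also strictly convex there. For distinct $u,u'\in\mathcal H$, the difference $u-u'$ is nonconstant. Since $\xi$ has full support, $u+\xi$ and $u'+\xi$ have different unique minimizers with positive probability.

Thus $\Psi$ has a unique minimizer on $\mathcal H$, characterized by $p-P(u)=\lambda p$. Summing coordinates gives $\lambda=0$, which is (4.2). Finally, convexity gives $-\langle u-u^\star,f(u)\rangle\ge\Psi(u)-\Psi(u^\star)$. The right side is at least $c_\varepsilon\|u-u^\star\|$ by compactness on the sphere of radius $\varepsilon$ and convexity along rays. ∎

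*First-order convergence.* We use the theorem of MPK that $n_h(t)/t\to p_h$ almost surely under finite variances. It also follows from Lemma A.4, as follows.

The strong law and Borel–Cantelli give $R_{h,k}\to1$, $\limsup_k\rho^*_{h,k}\le1$ and $\zeta_h^2=O(\log t)$ almost surely. Applying (A.3) to the largest count gives $\liminf\theta_t/t>0$. By (A.2), every count then grows linearly. The same two inequalities now give $n_h(t)\sim\theta_tp_h$, and summing gives $\theta_t\sim t$.

*Proof of (a).* Define
$$
\ell_h(t)=\log\frac{c_{n_h(t)}}{tp_hR_{h,n_h(t)}},\qquad
u_h(t)=\sqrt t\Big(\ell_h(t)-\sum_jp_j\ell_j(t)\Big).
$$
Then $\ell_h(t)\to0$ and $u(t)\in\mathcal H$. The winner of round $t$ minimizes $u_h(t)+\sqrt t\log\rho_h(t)$. We need three almost-sure facts.

First, the conditional distribution function of $\sqrt t\log\rho_h(t)$ converges uniformly to that of $\xi_h$, by the central limit theorem and Pólya's theorem. The event that a given stratum wins is a half-line in each noise coordinate. Replacing coordinates one at a time shows that the conditional probability that $h$ wins is $P_h(u(t))+o(1)$.

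Second, Azuma's inequality and Borel–Cantelli control the wins over windows of length $\sqrt t$. Uniformly for $0\le i\le\sqrt t$,
$$
n_h(t+i)-n_h(t)=\sum_{s=t}^{t+i-1}P_h(u(s))+o(\sqrt t).
$$

Third, for each fixed $A$,
$$
\max_{i\le A\sqrt k}|\log R_{h,k+i}-\log R_{h,k}|=o(k^{-1/2}).
$$
To prove this, note that the summands of $S_{h,k}$ have mean zero and finite variance. The theorem of Hsu and Robbins (1947) states that then $\sum_l\mathbb P(|S_{h,l}|>\varepsilon l)<\infty$ for every $\varepsilon>0$. By Ottaviani's inequality, the same holds with $\max_{i\le l}|S_{h,i}|$. Borel–Cantelli on the blocks $[l^2,(l+1)^2]$ gives
$$
\max_{i\le A\sqrt k}|S_{h,k+i}-S_{h,k}|=o(\sqrt k).
$$
The law of the iterated logarithm for $\sum_iX_{hi}$ gives $R_{h,k}^2-1=\{S_{h,k}+O(\log\log k)\}/\nu_k$. Together with $S_{h,k}=o(k)$, these prove the third fact.

Expand the logarithms in $\ell_h$, and note that $(\sqrt{t+i}-\sqrt t)\ell_h(t+i)=o(1)$. The three facts give, uniformly for $0\le i\le\sqrt t$,
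$$
u(t+i)=u(t)+t^{-1/2}\sum_{s=t}^{t+i-1}f(u(s))+o(1).
$$
For fixed $\beta\in(0,1)$, boundedness and Lipschitz continuity of $f$ imply
$$
u(t+\lfloor\beta\sqrt t\rfloor)=u(t)+\beta f(u(t))+O(\beta^2)+o(1).
$$
Within such a block, $u$ moves by at most $C\beta+o(1)$.

Fix $\varepsilon>0$ and take $\beta$ small. By Lemma A.8, every sufficiently late block starting at distance at least $\varepsilon$ from $u^\star$ reduces that distance by at least $\beta c_\varepsilon/2$. Following consecutive blocks gives $\limsup\|u(t)-u^\star\|\le\varepsilon+2C\beta$. Hence $u(t)\to u^\star$.

Since $\widehat p_h(t)$ is proportional to $p_hR_{h,n_h(t)}$, we can now write
$$
n_h(t)/t=\widehat p_h(t)\exp\{a_t+u_h^\star/\sqrt t+o(t^{-1/2})\},
$$
with $a_t$ common to all strata. Summing over $h$ and using $\sum_h\widehat p_h(t)u_h^\star\to0$ gives $a_t=o(t^{-1/2})$. This proves (a).

*Proof of (b).* Kolmogorov's maximal inequality and $n_h(t)/t\to p_h$ give $S_{h,n_h(t)}-S_{h,\lfloor tp_h\rfloor}=o_{\mathbb P}(\sqrt t)$. The expansion of $R_{h,k}^2$ above and independence of the streams then give, jointly,
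$$
\sqrt t\,(R_{h,n_h(t)}-1)\rightsquigarrow\gamma_h .
$$
Apply the delta method to $\widehat p(t)$ and use (a).

*Proof of (c).* By (b),
$$
D_t\rightsquigarrow\sum_hp_h\Big(u_h^\star+\gamma_h-\sum_jp_j\gamma_j\Big)^2 .
$$
The limit has the mean stated in (c). By (2.2), it remains to prove uniform integrability of $D_t$.

Choose $\eta\le\min(1/10,1/H)$ with $\eta^2\le\min_hp_h$. Then $q=0$ in Lemma A.7. The deviations $n_h(t)-tp_h$ sum to zero, so each has absolute value at most $\Lambda$ on $\mathcal M$. Consequently,
$$
D_t\mathbf 1_{\mathcal M}\le C_{\eta,H}(1+tB^2+M^2/t).
$$
The right side is uniformly integrable by Lemmas A.2(b) and A.7. Lemma A.6 gives $\mathbb E[D_t;\mathcal M^c]\to0$, proving (c).

*Necessity of fourth moments.* If $\kappa_h=\infty$, the second Borel–Cantelli lemma gives $X_{hk}^2>\sqrt k$ infinitely often. The update formula for the sample variance is
$$
\nu_kR_{h,k}^2-\nu_{k-1}R_{h,k-1}^2
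=\frac{k-1}k\Big(X_{hk}-\frac1{k-1}\sum_{i<k}X_{hi}\Big)^2 .
$$
It shows that $\widehat p_h(t)$ jumps by at least a constant times $t^{-1/2}$ infinitely often. But $n_h(t)/t$ changes by at most $1/t$ per round. Thus $\sqrt t\{n_h(t)/t-\widehat p_h(t)\}$ cannot converge. ∎

### A.8 Proof of Corollary 4.6

For Gaussian observations, the mean of the first $n$ observations in a stratum is independent of $(s_{h,2}^2,\dots,s_{h,n}^2)$. The event $\{\mathbf n(t)=\mathbf n\}$ is determined by the variances $s_{h,k}^2$ with $k\le n_h$ and by the algorithm's independent randomization. Therefore, given $\mathbf n(t)$,
$$
\widehat\mu_t-\mu\sim\mathcal N\big(0,V(\mathbf n(t))/N^2\big).
$$
This proves the mean squared error identity. Together with Corollary 4.3(a), it proves case (a).

For case (b), let $K_h=\sum_{i\le n_h(t)}X_{hi}$. Then
$$
\frac{N\sqrt t}W(\widehat\mu_t-\mu)
=\frac1{\sqrt t}\sum_hK_h+\frac1{\sqrt t}\sum_h\frac{tp_h-n_h(t)}{n_h(t)}K_h .
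$$
The first sum consists of $t$ martingale differences, each with conditional variance one and bounded conditional fourth moment. After division by $\sqrt t$, it converges to $\mathcal N(0,1)$ by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

The argument for (A.11), with $x=0$ and $X_{hi}$ in place of $X_{hi}^2-1$, gives $\mathbb E[K_h^2/n_h(t)]\le C\log t$. By Cauchy–Schwarz and the upper bound in Section A.6, the second term has expected absolute value at most
$$
t^{-1/2}\Big(\mathbb ED_t\sum_h\mathbb E\frac{K_h^2}{n_h(t)}\Big)^{1/2}
\le\frac{CH\log t}{\sqrt t}\longrightarrow0 .
$$
Slutsky's theorem completes the proof. ∎
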